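\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\im}{\mathop{\mathrm{Im}}}

\title{On the LMI description of the inner\\
frequency response set: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A polynomial maps the imaginary axis to a plane curve. Henrion showed
that the region which this curve cuts out around the origin is the
solution set of a B\'ezoutian linear matrix inequality exactly when the
polynomial is stable. This note proves the theorem directly from the
identity defining the B\'ezoutian, which is evaluated at real points for
one implication and at conjugate points for the other. We also determine
when the region is described by any linear matrix inequality at all.
\end{abstract}

\begin{center}
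{\bf\small Keywords}\\[1em]
Stable polynomial, frequency response, B\'ezoutian,
linear matrix inequality.
\end{center}

\section{Introduction}

Consider $p(s)\in{\mathbb R}[s]$ of degree $n\geq 1$, and write
$j=\sqrt{-1}$. A real or complex polynomial is called stable when each of
its roots has negative real part. The frequency response of $p$ is the curve
\[
\Gamma=\{p(j\omega)\: :\: \omega\in{\mathbb R}\},
\]
a closed subset of $\mathbb C$. Let $\mathcal C$ be the connected component
of ${\mathbb C}\setminus\Gamma$ that contains the origin. For it to exist,
$p$ must have no root on the imaginary axis, which we assume throughout.
The inner frequency response set $\mathcal P$ is the closure of the open
set $\mathcal C$.

Hamann and Barmish \cite{hamann} proved that $\mathcal P$ is convex when $p$
is stable. Henrion \cite[Theorem 1]{henrion} went further: stability is
equivalent to $\mathcal P$ being the solution set of an explicit linear
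matrix inequality (LMI) of size $n$. His proof draws on four results: the
determinantal formula for the resultant, the equality of the signature of a
B\'ezoutian with a Cauchy index, the Hermite-Biehler theorem, and the rigid
convexity criterion of Helton and Vinnikov \cite{hv}. The method is carried
over to rational curves in \cite{detect}.

A shorter route is to apply Hermite's stability criterion
\cite{hermite,young}, in the complex form stated in
\cite[Theorem 2.2]{kaplan}, to the polynomials $p(s)-z$. See \cite{sebek}
for a closely related study of plane stability regions. That route leaves
the main work inside the criterion. Its converse also needs a further step,
since the criterion asks for a definite matrix and the LMI supplies a
semidefinite one.

The proof given here, in Sections \ref{sec:pencil} and \ref{sec:main},
assumes none of these results. It involves no determinant, signature or
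interlacing property. Beyond elementary calculus and linear algebra, it uses
only continuity of roots and the fact that a nonconstant polynomial is an
open map. Section \ref{sec:any} is a complement on arbitrary LMIs and is not
needed for the main theorem.

The tools are classical. Lemma \ref{phase} is one half of Hermite's
criterion. Diagonalization of a B\'ezoutian by a Vandermonde congruence
appears in \cite{fuhrmann,delibasi}, and sampling at points of equal phase
modulo $\pi$ is de Branges' construction of orthogonal sets
\cite[Theorem 22]{branges}. Evaluation of the kernel at conjugate points is
also standard in his theory. Monotonicity of the phase and the zero exclusion
argument are textbook material \cite{barmish}. The saving comes from letting
the point $z$ move in both implications, instead of analysing the matrix at
the origin alone.

\section{B\'ezoutian pencil of the frequency response}\label{sec:pencil}

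Write
\[
u(\omega)=p(j\omega)=g(\omega)+jh(\omega),\qquad g,h\in{\mathbb R}[\omega],
\]
and let $z=x+jy$ with $x,y$ real. Then $p-z$ is stable exactly when all roots
of $u-z$ have positive imaginary part. With
$m(\omega)=(1,\omega,\ldots,\omega^{n-1})^T$, define the $n\times n$ matrix
$F(z)$ by
\begin{equation}\label{F}
m(v)^TF(z)\,m(\omega)=
\frac{(h(\omega)-y)(g(v)-x)-(g(\omega)-x)(h(v)-y)}{\omega-v}.
\end{equation}
The numerator is antisymmetric in $\omega,v$, so the quotient is a symmetric
polynomial of degree less than $n$ in each of them. The terms in $xy$ cancel.
Hence $F(z)$ is real symmetric and affine in $x,y$. We write $\succ0$ for
positive definite and $\succeq0$ for positive semidefinite.

This B\'ezoutian of $h-y$ and $g-x$ is the pencil of \cite{henrion}, where it
is defined up to an overall sign.\footnote{We follow the definition in the
proof of Lemma 3 of \cite{henrion}, which agrees with the cubic example
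there. In the expanded formula (4) of that paper, the sign of the term in $x$
should be reversed.} The sign matters, because $p(s)$ and $p(-s)$ have the
same frequency response. Theorem \ref{main} covers both choices.

\section{LMI description of the inner frequency response set}\label{sec:main}

\begin{lemma}\label{phase}
If $p-z$ is stable, then $F(z)\succ0$.
\end{lemma}

{\bf Proof:} Factor $w(\omega)=u(\omega)-z=c\prod_{k=1}^n(\omega-a_k)$, where
$\im a_k>0$. As $\omega$ runs over $\mathbb R$, each $\arg(\omega-a_k)$
increases from $-\pi$ to $0$ with positive derivative. Their sum
$\theta(\omega)$ therefore increases from $-n\pi$ to $0$, with $\theta'>0$.
For real $\omega,v$ the numerator in (\ref{F}) is
$\im\bigl(w(\omega)\overline{w(v)}\bigr)$, so
\[
m(v)^TF(z)\,m(\omega)=|w(\omega)w(v)|\,
\frac{\sin(\theta(\omega)-\theta(v))}{\omega-v}.
\]
For $k=1,\ldots,n$ choose $\omega_k$ with $\theta(\omega_k)=(\frac12-k)\pi$,
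and let $V$ be the square matrix with columns $m(\omega_k)$. The sine
vanishes at every pair of these points. Taking the limit $v\to\omega$ for the
diagonal entries, we get
\[
V^TF(z)V=\mathrm{diag}\bigl(|w(\omega_k)|^2\,\theta'(\omega_k)\bigr)\succ0.
\]
Thus $V$ is invertible and $F(z)\succ0$. $\Box$

\begin{theorem}\label{main}
The equality
\[
{\mathcal P}=\{z\: :\: F(z)\succeq0\}
\]
holds if and only if $p(s)$ is stable. It holds with $-F$ in place of $F$ if
and only if $p(-s)$ is stable.
\end{theorem}

{\bf Proof:} Let $p$ be stable, and put ${\mathcal U}=\{z:F(z)\succ0\}$. As
$z$ moves in $\mathcal C$, the $n$ roots of $p-z$ move continuously and never
meet the imaginary axis. So $p-z$ stays stable, and
${\mathcal C}\subset{\mathcal U}$ by Lemma \ref{phase}. The set $\mathcal U$
is convex. It avoids $\Gamma$, because for $z=u(\omega)$ with $\omega$ real,
(\ref{F}) vanishes identically in $v$, so that $F(z)m(\omega)=0$. Since
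$\mathcal C$ is a component of ${\mathbb C}\setminus\Gamma$, it follows that
${\mathcal U}={\mathcal C}$. Finally, the closure of $\mathcal U$ is
$\{z:F(z)\succeq0\}$: this set is closed, and each of its points satisfies
$F(tz)=(1-t)F(0)+tF(z)\succ0$ for $0\leq t<1$.

Conversely, assume the equality, so that $F\succeq0$ near the origin. If $p$
is not stable, then $u$ has a root with negative imaginary part. For all $a$
in a small disc around that root, $\im a<0$ and $F(u(a))\succeq0$. Put
$z=x+jy=u(a)$ and $\gamma=g(a)-x$, so that $h(a)-y=j\gamma$. Then (\ref{F})
at $\omega=a$, $v=\bar a$ reads
\[
0\leq\overline{m(a)}^{\,T}F(z)\,m(a)
=\frac{2j|\gamma|^2}{a-\bar a}=\frac{|\gamma|^2}{\im a}.
\]
Hence $\gamma=0$, that is, $g(a)=x$ and $h(a)=y$. The polynomials $g$ and $h$
are thus real-valued on a disc, so they are constant. This contradicts
$n\geq1$.

For the last assertion, apply the first one to $p(-s)$. This polynomial has
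the same set $\mathcal P$, and by (\ref{F}) its pencil is $-SFS$ with
$S=\mathrm{diag}(1,-1,1,\ldots)$. $\Box$

\medskip

The proof applies unchanged when $p$ has complex coefficients.

\section{Descriptions by other pencils}\label{sec:any}

Call $\mathcal P$ an LMI set if it equals
$\{x+jy: A_0+xA_1+yA_2\succeq0\}$ for some real symmetric matrices $A_i$ of
any size. The abstract and the proof in \cite{henrion} state the converse in
this wider sense. It then needs a hypothesis, as Section \ref{sec:sextic}
shows.

We say that $p$ is proper if the frequency can be recovered rationally from
the point on the curve:
\begin{equation}\label{proper}
\omega=\frac{N(g(\omega),h(\omega))}{D(g(\omega),h(\omega))}
\end{equation}
for some real polynomials $N,D$. This hypothesis is implicit in
\cite{henrion}, where $\det F$ is taken to be the irreducible equation of
the curve. We treat the proper case first and then the general one. The
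normalization and the eigenvalue argument below are those of the elementary
direction of \cite{hv}.

\begin{theorem}\label{any}
Let $p$ be proper. Then $\mathcal P$ is an LMI set if and only if $p(s)$ or
$p(-s)$ is stable.
\end{theorem}

{\bf Proof:} Sufficiency is contained in Theorem \ref{main}. For necessity,
let $E\subset{\mathbb C}$ be the finite set of zeros of the denominator in
(\ref{proper}).

We first check that the boundary of $\mathcal P$, which lies in $\Gamma$, is
infinite. Take a real $\omega_0\notin E$ with $u'(\omega_0)\neq0$. It is a
simple root of $u-u(\omega_0)$, and by (\ref{proper}) the only real one. For
small $\varepsilon>0$, the two polynomials $u-u(\omega_0\pm j\varepsilon)$
therefore have no real roots, and their numbers of roots in the upper
half-plane differ by one. So ${\mathbb C}\setminus\Gamma$ has a component
other than $\mathcal C$. The boundary of $\mathcal P$ separates it from
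$\mathcal C$, which no finite set can do.

Now let $A_0+xA_1+yA_2$ describe $\mathcal P$. For $i=1,2$ and small
$\varepsilon$ we have $A_0\pm\varepsilon A_i\succeq0$, so $A_0\succeq0$ and
$\ker A_0\subset\ker A_i$. After removing this common kernel and applying a
congruence, we may take $A_0=I$. The pencil is singular at the infinitely
many boundary points of $\mathcal P$. Hence the polynomial identity
\begin{equation}\label{sing}
\det\bigl(I+g(a)A_1+h(a)A_2\bigr)=0
\end{equation}
holds for all $a\in{\mathbb C}$.

Put $\phi(a)=\im\bigl(h(a)\overline{g(a)}\bigr)$. If $\phi(a)=0$, then
$(g(a),h(a))=t(\alpha,\beta)$ with $\alpha,\beta$ real and $t$ complex. By
(\ref{sing}), $t\neq0$ and $-1/t$ is an eigenvalue of the real symmetric
matrix $\alpha A_1+\beta A_2$. So $t$, $g(a)$ and $h(a)$ are real, and
(\ref{proper}) gives $a\in{\mathbb R}\cup E$. Thus $\phi$ has constant sign
on the connected set $\{\im a>0\}\setminus E$. Since
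$\phi(\bar a)=-\phi(a)$, continuity gives $\phi\leq0$ on one of the closed
half-planes bounded by $\mathbb R$.

At a root $a$ of $u$ we have $h(a)=jg(a)$, and $g(a)\neq0$ by (\ref{sing}),
so $\phi(a)=|g(a)|^2>0$. All roots of $u$ therefore lie in the opposite open
half-plane, which means that $p(s)$ or $p(-s)$ is stable. $\Box$

\medskip

If $p$ is even, then $\Gamma$ is a half-line and ${\mathcal P}={\mathbb C}$.
For the remaining polynomials we use the polynomial form of L\"uroth's
theorem \cite[Chapter 1]{schinzel}: a field between $\mathbb R$ and
${\mathbb R}(\omega)$ that contains a nonconstant polynomial equals
${\mathbb R}(\rho)$ for some $\rho\in{\mathbb R}[\omega]$.

\begin{corollary}\label{general}
Suppose that $p$ is not even. Then $\mathcal P$ is an LMI set if and only if
$p(s)=q(r(s))$ with $q,r\in{\mathbb R}[s]$, $q$ stable and $r$ odd.
\end{corollary}

{\bf Proof:} A nonzero odd real polynomial $r$ maps the imaginary axis onto
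itself, so $q(r(s))$ and $q(s)$ have the same frequency response. Sufficiency
follows from Theorem \ref{main}.

For necessity, write ${\mathbb R}(g,h)={\mathbb R}(\rho)$ with $\rho$ a
polynomial and $\rho(0)=0$. Every polynomial in this field is a polynomial in
$\rho$, because $\rho$ takes all complex values. In particular $g=G(\rho)$
and $h=H(\rho)$ for real polynomials $G,H$. As $g$ is even and $h$ is odd,
the field also contains $\rho(-\omega)$. Comparing degrees, constant terms
and leading coefficients gives $\rho(-\omega)=\pm\rho(\omega)$. If $\rho$
were even, then $h$ would vanish and $p$ would be even. So $\rho$ is odd, $G$
is even and $H$ is odd.

The relations $q(jt)=G(t)+jH(t)$ and $r(j\omega)=j\rho(\omega)$ now define
real polynomials with $p(s)=q(r(s))$, $r$ odd and $q$ proper. By Theorem
\ref{any}, $q(s)$ or $q(-s)$ is stable. In the second case, replace $q(s)$ by
$q(-s)$ and $r$ by $-r$. $\Box$

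\section{Examples}

\subsection{Stable third degree polynomial}

For the polynomial $p(s)=s^3+s^2+4s+1$ of \cite{henrion}, identity (\ref{F})
gives
\[
F(z)=\begin{bmatrix}4-4x&-y&x-1\\-y&3+x&0\\x-1&0&1\end{bmatrix},
\]
the matrix found there with rows and columns in reverse order. At $z=0$ the
points $\omega_k$ of Lemma \ref{phase} are $2,0,-2$, and
$V^TF(0)V=\mathrm{diag}(24,4,24)$.

\subsection{Unstable sixth degree polynomial}\label{sec:sextic}

The roots of $p(s)=s^6+s^3+1$ are the primitive ninth roots of unity, so
neither $p(s)$ nor $p(-s)$ is stable. By Theorem \ref{main}, neither $F$ nor
$-F$ describes $\mathcal P$. Yet $\Gamma$ is the parabola $x=1-y^2$, and
\[
{\mathcal P}=\left\{x+jy\: :\:
\begin{bmatrix}1-x&-y\\-y&1\end{bmatrix}\succeq0\right\}.
\]
Properness therefore cannot be dropped from Theorem \ref{any}. In Corollary
\ref{general} this is the case $q(s)=s^2+s+1$, $r(s)=s^3$.

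\section{Conclusion}

Both implications of Henrion's theorem can be read off identity (\ref{F}).
For a stable polynomial, $n$ frequencies of equal phase modulo $\pi$ make the
pencil diagonal and positive. For an unstable one, a complex frequency near
an unstable root gives a negative direction at a point near the origin.
Convexity of the inner frequency response set of a stable polynomial
\cite{hamann} is an immediate consequence. If other pencils are allowed, the
only additional cases are the even polynomials and those obtained from a
stable polynomial by an odd substitution.

\end{document}
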